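# Generic skew-symmetric matrices with bounded rank over algebraic curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of $m\times m$ skew-symmetric matrices of rank at most $2r$, with $2\le 2r<m$, whose entries are sections of a line bundle of degree $d>2g$ on a smooth complex projective curve of genus $g$. For $g=0$ these are matrix polynomials of grade $d$, and the set is known to have a single generic complete eigenstructure. Let $g\ge1$, and assume that $d\ge 4g-3$ or $m(4g-d)<2g(2r+1)$. We prove that the set is irreducible if and only if $2g(m-r)<(r+1)(d+g-1)$, and we compute its codimension in both cases. In the irreducible case, the generic matrix has no eigenvalues and its null bundle is semistable (stable if $g\ge2$). For $g\ge2$ and even $d>2g$, the last two inequalities together are necessary and sufficient for irreducibility over all curves of genus $g$ and all line bundles of degree $d$.

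## 1. Introduction

A set of matrix polynomials with fixed grade and bounded rank usually has many generic eigenstructures [8]. The skew-symmetric class has only one. This was shown by Dmytryshyn and Dopico for odd grade [9], and by De Terán, Dmytryshyn and Dopico for even grade [7].

**Theorem 1.1** ([7, 9]). *Let $d\ge1$ and $2\le 2r\le m-1$. The $m\times m$ complex skew-symmetric matrix polynomials of grade $d$ and rank at most $2r$ are exactly the limits of those having rank $2r$, no finite or infinite eigenvalues, and right minimal indices that sum to $rd$ and differ by at most one.*

Recently, Dmytryshyn, Dopico and Hellberg [10] derived from this theorem a generic factorization, which they applied to distance problems.

A matrix polynomial of grade $d$ is a matrix of sections of $\mathcal O(d)$ on the projective line. Other curves appear when the entries are algebraic functions, as in $P(\lambda)+\sqrt{f(\lambda)}\,Q(\lambda)$, or when the rank of a bivariate matrix polynomial is bounded along a plane curve. In this paper we replace the line by a smooth projective curve $C$ of any genus $g$, and $\mathcal O(d)$ by a line bundle $L$ of degree $d\ge 2g+1$. The list of minimal indices is then replaced by a vector bundle, the null bundle of the matrix.

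Whether Theorem 1.1 remains true now depends on the size of the matrices, through the inequalities
$$2g(m-r)<(r+1)(d+g-1),\tag{1}$$
$$m(4g-d)<2g(2r+1).\tag{2}$$
Our main result, Theorem 4.2, contains Theorem 1.1 as the case $g=0$. For $g\ge1$ it gives the following.

- If (1) holds, and either $d\ge4g-3$ or (2) holds, then the set of skew-symmetric matrices of rank at most $2r$ is irreducible. Its generic element has no eigenvalues and has a semistable null bundle, which is stable if $g\ge2$.
- If (1) fails, then the set is reducible for every $C$ and $L$.

Inequality (2) is sharp too: for $g\ge2$ and even $d$, its failure produces reducible examples on hyperelliptic curves (Theorem 4.4).

The closest earlier results in positive genus concern $r=1$. Up to a scalar, a matrix of rank $2$ without eigenvalues is a map from $C$ to the Grassmannian $\mathrm{Gr}(2,m)$. Spaces of maps to Grassmannians, in which $L$ is allowed to vary, are irreducible for sufficiently large degree [4, 16]. For $g=1$ the sharp bound $d\ge m$ is due to Bruguières [6], see also [15]. This agrees with (1), which for $r=1$ reads $d\ge (m-2)g+2$. We are not aware of an earlier sharp bound for our problem when $g\ge2$, or when $g=1$ and $r\ge2$. Table 1 collects these results.

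| | Rank at most $2$ | Rank at most $2r$ |
|---|---|---|
| $g=0$ | all $d$, [7, 9] | all $d$, [7, 9] |
| $g=1$ | sharp bound for maps, [6] | **sharp bound, this paper** |
| $g\ge2$ | maps of large degree, [4, 16] | **sharp bound if $d\ge4g-3$ or (2) holds, this paper** |

*Table 1. Irreducibility results for skew-symmetric matrices with bounded rank, for $d\ge2g+1$.*

The proofs in [7, 9] use linearizations and canonical forms of pencils, which are not available here. We factor each matrix through a symplectic vector bundle instead. Following the strategy of [4, 15], we show that the factorizations through special bundles form families too small to be irreducible components. This requires a dimension bound of Martens type, Theorem 2.3, which is the main technical result. Bounds obtained from the rank of a multiplication map go back to Martens, see [1, Ch. IV], and were given in [3] for stable symplectic bundles with values in the canonical bundle. We need the bound for unstable bundles too, since these are responsible for (1).

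Section 2 deals with symplectic bundles and proves the dimension bound. Section 3 contains the auxiliary results on factorizations and null bundles. In Section 4 we prove the main theorem, its sharpness, and a real version of Theorem 1.1. Codimensions are computed in Section 5, and Section 6 lists the cases that remain open.

## 2. Symplectic bundles

Throughout, $C$ is a smooth connected complex projective curve of genus $g$ with canonical bundle $K$, and $L$ is a line bundle of degree $d\ge2g+1$. We set
$$\delta:=d-2g\ge1.$$
Thus $L$ is globally generated and $h^0(L)=d+1-g$. Tensor products with line bundles are often written by juxtaposition. A space of sections *generically generates* a bundle if it spans the fiber at some point. A bundle is *generically generated* if its space of all sections has this property.

### 2.1. Preliminaries

A *symplectic bundle* is a vector bundle $F$ of rank $2r$ with an everywhere nondegenerate skew-symmetric form $\omega:F\otimes F\to L$. It satisfies
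$$F^*\cong FL^{-1},\qquad \det F\cong L^r,\qquad \chi(F)=r(\delta+2).$$
We call a vector bundle *balanced* in the following cases: $g=0$ and the degrees of its line bundle summands differ by at most one; $g=1$ and it is semistable; $g\ge2$ and it is stable.

We use four standard facts.

**(F1)** Locally on the base of a family of vector bundles on $C$, the spaces $H^0$ and $H^1$ are the kernel and cokernel of a matrix of regular functions. Its minors define the loci on which $h^1$ is constant. A first order deformation of a bundle $E$ that is tangent to such a locus is annihilated, under Serre duality, by the image of the *Petri map*
$$H^0(E)\otimes H^0(E^*K)\to H^0(\operatorname{End}E\otimes K).$$
See [1, Ch. IV] for line bundles; the argument is the same in any rank.

**(F2)** Torsors under a smooth affine group scheme over $C$ form a smooth algebraic stack, locally of finite type [11, Prop. 1]. At a torsor with adjoint bundle $\mathfrak a$, the first order deformations form $H^1(\mathfrak a)$ and the stack has dimension $-\chi(\mathfrak a)$. This applies to symplectic bundles, to symplectic bundles with an isotropic subbundle, and to vector bundles with fixed determinant.

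**(F3)** The stack of vector bundles with fixed rank and determinant is irreducible, and the balanced bundles form a nonempty open substack [2, 12, 14].

**(F4)** A globally generated bundle of rank $n$ on $C$ is generated by $n+1$ general sections. If $n\ge2$, a general section vanishes nowhere.

Let $\mathrm{SP}$ be the stack of symplectic bundles of rank $2r$. We include the short proof of the following known fact.

**Lemma 2.1.** *The stack $\mathrm{SP}$ is smooth and irreducible of dimension $(g-1)r(2r+1)$.*

*Proof.* By (F2), only connectedness needs proof. By (F4), any two symplectic bundles contain a common line subbundle $A$ of very negative degree. A line subbundle is isotropic, so each bundle $F$ degenerates to the associated graded bundle $(A\oplus A^{-1}L)\oplus A^\perp/A$ of the flag $A\subset A^\perp\subset F$. The last summand is symplectic of rank $2r-2$, and induction on $r$ finishes the proof. $\square$

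### 2.2. Products of spaces of sections

The next lemma is a vector-valued form of the classical inequality $\dim VV'\ge\dim V+\dim V'-1$.

**Lemma 2.2.** *Let $E$ and $E'$ be vector bundles of ranks $n\ge1$ and $k\ge1$, generically generated by $V\subset H^0(E)$ and $V'\subset H^0(E')$. Write $\dim V=n+v$ and $\dim V'=w$.*

*(a) The image of $V\otimes V'$ in $H^0(E\otimes E')$ has dimension at least $kv+nw$.*

*(b) If $E'$ is a subbundle of $EM$ for a line bundle $M$, then the image of $V\otimes V'$ in $H^0(S^2E\otimes M)$ has dimension at least $\frac{k+1}{2}(v+w)+(n-k)w$.*

*(c) If $k=n$ and there is a generically nondegenerate pairing $E\otimes E'\to A$ to a line bundle, then $v+w\le n\,h^0(A)$.*

*Proof.* At a general point of $C$, choose a local coordinate $z$ and local frames $e_i$ of $E$ and $e'_j$ of $E'$. Order the monomials $z^ae_i$ lexicographically by $(a,i)$. The leading monomial of a section is the smallest one in its expansion. The dimension of a space of sections equals the number of its leading monomials.

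Let $I_i$ be the set of exponents $a$ for which $z^ae_i$ is a leading monomial of $V$, and define $J_j$ similarly for $V'$. All these sets contain $0$, and
$$\sum_i(|I_i|-1)=v,\qquad \sum_j|J_j|=w,\qquad |I_i+J_j|\ge|I_i|-1+|J_j|.$$

(a) Order the monomials $z^ae_i\otimes e_j'$ by $(a,i,j)$. Leading monomials multiply, so the image has at least $\sum_{i,j}|I_i+J_j|\ge kv+nw$ of them.

(b) Trivialize $M$ locally and take $e_j'=e_j$ for $j\le k$. Order the monomials $z^ae_ie_j$, $i\le j$, by $(a,i,j)$. Again leading monomials multiply. The monomials with one index larger than $k$ contribute at least
$$k\sum_{i>k}(|I_i|-1)+(n-k)w.$$
A pair $i\le j\le k$ contributes at least the average of $|I_i+J_j|$ and $|I_j+J_i|$. Together these pairs contribute at least $\frac{k+1}2\big(\sum_{i\le k}(|I_i|-1)+w\big)$. Add the two bounds and use $k\ge\frac{k+1}{2}$.

(c) Choose the frames so that $e_i$ and $e'_j$ pair to $1$ if $i+j=n+1$, and to $0$ otherwise. Sections with leading monomials $z^ae_i$ and $z^be'_{n+1-i}$ pair to a section of $A$ of order exactly $a+b$. Hence $|I_i|-1+|J_{n+1-i}|\le h^0(A)$. Sum over $i$. $\square$

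### 2.3. Generically generated symplectic bundles with fixed first cohomology

Let $Z_h\subset\mathrm{SP}$ be the locally closed locus of generically generated bundles with $h^1(F)=h$.

**Theorem 2.3.** *Let $g\ge1$, and let $c\ge0$ be a real number such that*
$$2gc\le(r+1)(\delta+g-1).\tag{3}$$
*If $H^0(K^2L^{-1})\ne0$, assume also that*
$$(2g-\delta)c\le(2r+1)\delta.\tag{4}$$
*Then $\dim Z_h\le\dim\mathrm{SP}-(2r+1+c)h$ for every $h\ge1$. Moreover, $Z_h$ is empty for $h>rg$.*

*Proof.* Put $M=KL^{-1}$, $\epsilon=\lceil\delta/2\rceil$ and $\ell=g-\epsilon$. Fix $F\in Z_h$. By Serre duality, $U:=H^0(FM)$ has dimension $h$. Let $N\subset F$ be the subbundle such that $U$ generically generates $NM$, and let $N_0$ be the saturated subsheaf $N\cap N^\perp$.

A subbundle $R\subset N_0$ satisfies $R\subset N\subset R^\perp$. We attach to it the symplectic bundle $F'=R^\perp/R$, the bundle
$$G=F/R^\perp\cong\mathcal Hom(RM,K),$$
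and the numbers
$$\rho=\operatorname{rk}R,\quad \sigma=r-\rho,\quad k=\operatorname{rk}(N/R),$$
$$\nu=h^0(G)-\rho,\quad h_1=h^0(RM)=h^1(G),\quad h_2=h-h_1.$$
The quotient $G$ of $F$ is generically generated, so $\nu\ge0$. Also $k\le\operatorname{rk}F'=2\sigma$. Define $t\in[0,1]$ by $t=k/(2\sigma)$ if $k>0$, and $t=0$ otherwise.

**Step 1: the choice of $R$.** We claim that $R$ can be chosen so that $RM$ is generically generated,
$$h_1\le\rho g-\nu,\qquad h_2\le\ell\sigma t,\tag{5}$$
and one of the following holds:

- (i) $t=0$ and $\nu\le\rho(g-1)$;
- (ii) $H^0(K^2L^{-1})\neq0$, $g\ge3$, and $\nu\le\rho(g-2)$.

Once $RM$ is generically generated, the first inequality in (5) follows from Lemma 2.2(c) applied to $G\otimes RM\to K$. It is trivial if $R=0$.

If $N$ is isotropic, take $R=N$. Then $t=h_2=0$ and $h_1\ge\rho$, which gives (i).

Suppose that $N$ is not isotropic. Then two elements of $U$ pair to a nonzero section of $LM^2=K^2L^{-1}$. This line bundle has degree $2g-4-\delta$, so $g\ge3$, and Clifford's theorem gives
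$$2\le h^0(K^2L^{-1})+1\le\ell.$$
Apply Lemma 2.2(c) with both $V$ and $V'$ equal to the image of $U$ in $H^0((N/N_0)M)$. We obtain
$$h-h^0(N_0M)\le\tfrac\ell2\operatorname{rk}(N/N_0).$$
Among the subbundles $R\subset N_0$ that maximize $h^0(RM)-\frac\ell2\operatorname{rk}R$, choose one of least rank. Comparing $R$ with $N_0$ gives $h^0(N_0M)-h_1\le\frac\ell2\operatorname{rk}(N_0/R)$. Hence $h_2\le\ell k/2=\ell\sigma t$.

For every proper subbundle $R'\subset R$, the minimality of the rank gives
$$h_1-h^0(R'M)>\ell/2\ge1.\tag{6}$$
In particular, $RM$ is generically generated. Now take an effective divisor $\Delta$ of degree $g-1$ with $h^0(K(-\Delta))=1$. If $h^0(G)>\rho(g-1)$, then $G(-\Delta)$ has a nonzero section, that is, there is a nonzero map $RM\to K(-\Delta)$. Its kernel $R'M$ contradicts (6). Thus $\nu\le\rho(g-2)$, and the claim is proved.

Note that (5) gives $h\le\rho g+\sigma g=rg$, which is the last assertion of the theorem.

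**Step 2: deformations of $(F,R)$.** Let $\mathcal P$ be the stack of symplectic bundles with an isotropic subbundle of the same rank and degree as $R$. Let $\mathfrak p\subset\mathfrak{sp}(F)$ be the bundle of endomorphisms that preserve $R$. The bundle $\mathfrak{sp}(F)/\mathfrak p$ has a filtration with factors $G\otimes F'L^{-1}$ and $S^2G\otimes L^{-1}$. So (F2) and Riemann–Roch give
$$\dim\mathrm{SP}-\dim\mathcal P=\tbinom{\rho+1}2(d+g-1)+\rho\sigma(d+2g-2)-(2\sigma+\rho+1)\deg G.$$
Since $\deg G=\rho g+\nu-h_1$, this number equals
$$\rho\Big[\tfrac{\rho+1}2(\delta+g-1)+\sigma(\delta+2g-2)\Big]-(2\sigma+\rho+1)(\nu-h_1).\tag{7}$$

Because $N\subset R^\perp$, we have $H^0((F/R)^*K)=H^0(R^\perp M)=U$. Therefore $h^1(F/R)=h$ and
$$h^0(F/R)=\chi(F')+\chi(G)+h=(2\sigma+\rho)+\sigma\delta+\nu+h_2.$$
Let $\mathcal Y\subset\mathcal P$ be the locus where $h^1(F/R)=h$ and $h^1(G)=h_1$. By (F1), its tangent space at $(F,R)$ is annihilated by the images in $H^0(\mathfrak p^*K)$ of the Petri maps of $G$ and of $F/R$.

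The pairing $(\xi,uv)\mapsto\omega(\xi u,v)$ identifies $\mathfrak p^*K$ with $\big(S^2F/(R\cdot R^\perp)\big)M$. Under this identification both Petri maps are multiplication of sections, and there is an exact sequence
$$0\to G\otimes RM\to\mathfrak p^*K\to S^2(F/R)\otimes M\to0.$$

The Petri map of $G$ takes values in the sections of the left term. By Lemma 2.2(a), its rank is at least
$$\rho(\nu+h_1).\tag{8}$$
The image of the Petri map of $F/R$ projects in the right term onto $H^0(F/R)\cdot\overline U$. Here $\overline U=U/H^0(RM)$ has dimension $h_2$ and generically generates $(N/R)M$. If $k>0$, Lemma 2.2(b) bounds the dimension of this projection from below by $\frac{k+1}2(\sigma\delta+\nu)+(2\sigma+\rho+1)h_2$, and hence by
$$t\big(\sigma+\tfrac12\big)(\sigma\delta+\nu)+(2\sigma+\rho+1)h_2.\tag{9}$$
If $k=0$, then (9) is zero and is again a lower bound.

It follows that $\dim\mathrm{SP}-\dim_{(F,R)}\mathcal Y$ is at least the sum of (7), (8) and (9). In this sum $h_1$ has coefficient $2r+1$ and $h_2$ has coefficient $2r+1-\rho$. Using (5), we get
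$$\dim\mathrm{SP}-\dim_{(F,R)}\mathcal Y-(2r+1+c)h\ \ge\ \Theta(\nu,t),$$
where
$$\begin{aligned}\Theta(\nu,t)={}&\rho\Big[\tfrac{\rho+1}2(\delta+g-1)+\sigma(\delta+2g-2)-cg\Big]-(2\sigma+1-c)\nu\\&+t\Big[\big(\sigma+\tfrac12\big)(\sigma\delta+\nu)-(c+\rho)\ell\sigma\Big].\end{aligned}$$

Only finitely many triples $(\rho,\nu,h_1)$ occur. The forgetful maps $\mathcal P\to\mathrm{SP}$ are representable and of finite type, so they do not increase dimension. Every $F\in Z_h$ is the image of a point $(F,R)$ as above. It therefore suffices to prove $\Theta(\nu,t)\ge0$.

**Step 3: $\Theta$ is nonnegative.** The function $\Theta$ is affine in each of $\nu$ and $t$, so we only need to check extreme values. By (3),
$$\Theta(0,0)\ge\tfrac12\rho\sigma(\delta+3g-3)\ge0.$$
Since $\delta+g-1\le g\delta$, inequality (3) also gives $c\le(r+1)\delta/2$. Therefore
$$\Theta(\rho(g-1),0)=\rho\Big[\tfrac{\rho+1}2(\delta+g-1)+\sigma\delta-(g-1)-c\Big]\ge\rho\Big[\tfrac{r+1}2\delta-c\Big]\ge0.$$
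This settles case (i), and also the value $t=0$ in case (ii).

In case (ii), inequality (4) and $2\ell\le2g-\delta$ give
$$\Gamma:=\big(r+\tfrac12\big)\delta-\ell c\ge0.$$
We can write
$$\Theta(\nu,1)=\sigma\Gamma+\rho\Big[\tfrac{\rho+1}2(\delta+g-1)+\sigma(g-2+\epsilon)-cg\Big]-\big(\sigma+\tfrac12-c\big)\nu.$$
By (3), $\Theta(0,1)\ge\rho\sigma(g-3)/2\ge0$. The last value to check is
$$\Theta(\rho(g-2),1)=\sigma\Gamma+\rho\Lambda,\qquad \Lambda:=\rho\,\tfrac{\delta+g-1}2+\sigma\epsilon+\tfrac{\delta+1}2-2c,$$
where we may assume $\rho\ge1$.

Put $\alpha=1+(\delta-1)/g$, so that (3) reads $2c\le\alpha(\rho+\sigma+1)$. Since $g\ge3$, both $\frac{\delta+g-1}2$ and $\frac{\delta+1}2$ are at least $\alpha$. So is $\epsilon$, provided that $\delta$ is odd or $\delta\ge4$. Hence $\Lambda\ge0$ if $\delta\ne2$.

Finally, let $\delta=2$. Then
$$\Gamma=2r+1-(g-1)c,\qquad\Lambda=\tfrac{g-1}2\rho+r+\tfrac32-2c,\qquad 2gc\le(g+1)(r+1).$$

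- If $g\ge5$, then $\Gamma\ge0$ gives $2c\le r+\frac12$, so $\Lambda\ge0$.
- If $g\in\{3,4\}$ and $\sigma\le2\rho$, then $2c\le\frac43(r+1)$ gives $\Lambda\ge\rho-\frac r3+\frac16>0$.
- If $g\in\{3,4\}$ and $\sigma>2\rho$, then $\sigma\Gamma+\rho\Lambda\ge\rho(2\Gamma+\Lambda)$, and
$$2\Gamma+\Lambda=5r+\tfrac72+\tfrac{g-1}2\rho-2gc\ge(4-g)\big(r+\tfrac12\big)\ge0.$$

Thus $\Theta\ge0$ in all cases. $\square$

## 3. Auxiliary results on skew-symmetric matrices over a curve

From now on $2\le2r\le m-1$.

### 3.1. Eigenvalues and the null bundle

Let $\mathrm{POL}^{ss}_{L,m\times m}$ be the vector space of $m\times m$ skew-symmetric matrices with entries in $H^0(L)$. The *rank* of such a matrix $P$ is the maximum of $\operatorname{rank}P(x)$ over $x\in C$. An *eigenvalue* of $P$ is a point where this maximum is not attained. The *null bundle* of $P$ is
$$\mathcal N(P):=\ker\big(P:\mathcal O^{\oplus m}\to L^{\oplus m}\big).$$
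For $C=\mathbb P^1$ we recover the finite and infinite eigenvalues of a matrix polynomial of grade $d$. In that case $\mathcal N(P)=\bigoplus_i\mathcal O(-\varepsilon_i)$, where the $\varepsilon_i$ are the right minimal indices.

We consider the sets $\mathcal W\subset X^\circ\subset X$ given by
$$\begin{aligned}X&:=\{P\in\mathrm{POL}^{ss}_{L,m\times m}:\operatorname{rank}P\le2r\},\\ X^\circ&:=\{P\in X:\operatorname{rank}P=2r\text{ and }P\text{ has no eigenvalues}\},\\ \mathcal W&:=\{P\in X^\circ:\mathcal N(P)\text{ is balanced}\}.\end{aligned}$$
The set $X$ is Zariski closed, and $X^\circ$ is open in $X$ because $C$ is projective. The null bundles form a family over $X^\circ$, so $\mathcal W$ is also open in $X$.

### 3.2. Factorization through symplectic bundles

Let $\mathrm{FAC}$ be the space of isomorphism classes of pairs $(F,s)$, where $F\in\mathrm{SP}$ and $s=(s_1,\dots,s_m):\mathcal O^{\oplus m}\to F$ is generically surjective. Such a pair amounts to a point $F^*\subset\mathcal O^{\oplus m}$ of a Quot scheme and a nondegenerate section of $\wedge^2F^*\otimes L$. Thus $\mathrm{FAC}$ is a scheme of finite type. Define
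$$\pi:\mathrm{FAC}\to X,\qquad\pi(F,s)=\big(\omega(s_i,s_j)\big)_{i,j=1}^m.$$
For matrix polynomials without eigenvalues, the next lemma corresponds to [10, Thm. 3.5].

**Lemma 3.1.** *The image of $\pi$ is the set of matrices of rank exactly $2r$. Moreover, $P=\pi(F,s)$ lies in $X^\circ$ if and only if $s$ is surjective. In this case $F\cong\mathcal O^{\oplus m}/\mathcal N(P)$, the fiber $\pi^{-1}(P)$ is a single point, and $\det\mathcal N(P)\cong L^{-r}$.*

*Proof.* The matrix $\pi(F,s)$ has rank $2r$ at $x$ exactly when $s(x)$ is surjective. If $s$ is surjective, then $\ker s=\mathcal N(P)$, so $P$ determines $F$, $s$ and $\omega$, and $\det\mathcal N(P)\cong(\det F)^{-1}$.

It remains to factor an arbitrary $P$ of rank $2r$. It induces a generically nondegenerate $L$-valued skew-symmetric form $\omega$ on $F_0=\mathcal O^{\oplus m}/\mathcal N(P)$. For a coherent sheaf $F\supset F_0$ of rational sections of $F_0$, put
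$$F^\#=\{v:\omega(v,F)\subset L\}\cong F^*L.$$
The sheaves $F$ with $F\subset F^\#$ include $F_0$ and are all contained in $F_0^\#$, so there is a maximal one. Suppose that $v\in F_x^\#\setminus F_x$ for some $x$. Since $\omega(v,v)=0$, replacing the stalk $F_x$ by $F_x+\mathcal O_xv$ gives a larger sheaf with the same property, a contradiction. Hence $F=F^\#$ is symplectic, and $s:\mathcal O^{\oplus m}\to F_0\subset F$ gives the factorization. $\square$

Let $\mathrm{FAC}_h\subset\mathrm{FAC}$ be the locus where $h^1(F)=h$, and set
$$D:=\dim\mathrm{SP}+mr(\delta+2)=mrd-(g-1)r(2m-2r-1).$$

**Lemma 3.2.** *(a) Every irreducible component of $\mathrm{FAC}$ has dimension at least $D$.*

*(b) The open set $\mathrm{FAC}_0$, if nonempty, is smooth and irreducible of dimension $D$. If $g=0$, then $\mathrm{FAC}=\mathrm{FAC}_0$.*

*(c) If $g\ge1$ and $c$ satisfies the hypotheses of Theorem 2.3, then $\dim\mathrm{FAC}_h\le D+(m-2r-1-c)h$.*

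*Proof.* Let $T$ be a small smooth chart of $\mathrm{SP}$. By (F1), the pullback of $\mathrm{FAC}$ to $T$ is open in the zero set of $mn_1$ equations in $T\times\mathbb C^{mn_0}$, where $n_0-n_1=r(\delta+2)$. This gives (a).

The set $\mathrm{FAC}_0$ is open in a vector bundle of rank $mr(\delta+2)$ over an open substack of $\mathrm{SP}$. On $\mathbb P^1$, every generically generated bundle has $H^1=0$. So (b) follows from Lemma 2.1.

The fibers of $\mathrm{FAC}_h\to Z_h$ are open in $H^0(F)^m$, which has dimension $mr(\delta+2)+mh$. So (c) follows from Theorem 2.3. $\square$

### 3.3. Matrices with a general null bundle

To prove that $\mathcal W$ is nonempty, we reduce the question to the following result on constant matrices. It belongs to Kac's theory of quiver representations [13], and we use the formulation of Brambilla.

**Theorem 3.3** ([5, Thm. 3.8]). *Let $q\ge3$ and $p>r\ge1$ satisfy $p^2+r^2-qpr\le1$. There are $B_1,\dots,B_q\in\mathbb C^{r\times p}$ such that the only constant solutions of $B_i\phi=\psi B_i$, $i=1,\dots,q$, are $(\phi,\psi)=(aI_p,aI_r)$ with $a\in\mathbb C$.*

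The statement in [5] concerns invertible solutions. It covers all solutions, since one can add a multiple of $(I_p,I_r)$.

**Lemma 3.4.** *Let $g\ge1$, $q\ge3$ and $d\ge(q-1)g+1$. There are $f_1,\dots,f_q\in H^0(L)$, without a common zero, such that $\sum_if_i\eta_i=0$ with $\eta_i\in H^0(K)$ implies $\eta_1=\dots=\eta_q=0$.*

*Proof.* Take general effective divisors $\Delta_1,\dots,\Delta_{q-2}$ of degree $g$. They are reduced and disjoint, and $H^0(K(-\Delta_i))=0$. Put $L_0=L$ and $L_i=L(-\Delta_1-\dots-\Delta_i)$. For $i\ge1$, the bundle $L_i$ is a general line bundle of degree at least $g+1$. Hence all $L_i$ are globally generated.

For $i\le q-2$, choose $f_i\in H^0(L_{i-1})$ with no zero on $\Delta_i$. Choose $f_{q-1},f_q$ generating $L_{q-2}$. As sections of $L$, the $f_i$ have no common zero.

Restricting a relation successively to $\Delta_1,\dots,\Delta_{q-2}$ gives $\eta_1=\dots=\eta_{q-2}=0$. By the base point free pencil trick, the solutions of $f_{q-1}\eta_{q-1}+f_q\eta_q=0$ form the space $H^0(KL_{q-2}^{-1})$. It is zero because $L_{q-2}$ is general of degree at least $g+1$. $\square$

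**Lemma 3.5.** *Suppose that $g=0$ or that (1) holds. Then a general vector bundle of rank $m-2r$ and determinant $L^{-r}$ is the null bundle of a matrix in $X^\circ$. In particular, $\mathcal W\neq\emptyset$.*

*Proof.* Put $p=m-r>r$, and let $B:\mathcal O^{\oplus p}\to L^{\oplus r}$ be general. By (F4), $B$ is surjective. Hence
$$P=\begin{bmatrix}0&B\\-B^T&0\end{bmatrix}\in X^\circ,\qquad\mathcal N(P)\cong E:=\ker B.$$

We first show that, for square matrices $\phi,\psi$ with entries in $H^0(K)$,
$$B\phi=\psi B\quad\Longrightarrow\quad(\phi,\psi)=(\eta I_p,\eta I_r)\ \text{ for some }\eta\in H^0(K).\tag{10}$$
This is trivial for $g=0$. For $g\ge1$, put $q=\lceil d/g\rceil\ge3$. Then $d+g-1<(q+1)g$, so (1) gives $2p\le(q+1)r+q$.

If $r=1$, this gives $p\le q$, and so $p^2+1-qp\le1$. If $r\ge2$, then $p/r\le q-\frac12$. Indeed, $p/r\le(3q+2)/4$, which suffices for $q\ge4$, while $p\le2r+1$ for $q=3$. Since $p/r>1$, it follows that $p/r+r/p\le q$. Thus Theorem 3.3 applies in both cases.

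Take the $B_i$ from that theorem and the $f_i$ from Lemma 3.4. For the matrix $\sum_if_iB_i$, the equation in (10) forces $B_i\phi=\psi B_i$ for all $i$. Expanding $\phi$ and $\psi$ in a basis of $H^0(K)$ proves (10) for this matrix. By semicontinuity of the dimension of the solution space, (10) holds for general $B$.

Now we compute the differential of $B\mapsto E$. Let $\iota:E\to\mathcal O^{\oplus p}$ be the inclusion, and let $\xi\in\operatorname{Ext}^1(L^{\oplus r},E)$ be the class of the extension defined by $B$. A variation $\dot B$ induces the deformation $\pm\xi\dot B\iota\in\operatorname{Ext}^1(E,E)$.

Suppose that $\theta\in\operatorname{Hom}(E,EK)$ annihilates all these classes. We have $\operatorname{tr}(\theta\xi\dot B\iota)=\operatorname{tr}(\dot B\iota\theta\xi)$, so Serre duality gives $\iota\theta\xi=0$. This means that $\iota\theta$ extends to a map $\phi:\mathcal O^{\oplus p}\to K^{\oplus p}$. Since $\phi$ sends $E$ into $EK$, it induces a matrix $\psi$ with $B\phi=\psi B$. By (10), $\theta=\eta\cdot\mathrm{id}_E$.

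Consequently the differential maps onto the traceless part of $\operatorname{Ext}^1(E,E)$. The map $B\mapsto E$ to the stack of bundles with determinant $L^{-r}$ is therefore smooth at $B$, and its image contains a nonempty open substack. Now apply (F3). $\square$

## 4. Generic skew-symmetric matrices with bounded rank and fixed line bundle

We first dispose of the matrices of smaller rank, by the argument of [7, Lemma 4.1].

**Lemma 4.1.** *The matrices of rank exactly $2r$ are dense in $X$.*

*Proof.* Let $P$ have rank $2r_1<2r$. Choose $x\in C$ and $f\in H^0(L)$ with $\operatorname{rank}P(x)=2r_1$ and $f(x)\ne0$. Let $S$ be a constant skew-symmetric matrix of rank $2r-2r_1$ whose column space meets that of $P(x)$ trivially. For $\tau\ne0$, the matrix $P+\tau fS$ has rank at most $2r$ everywhere and rank $2r$ at $x$. Let $\tau\to0$. $\square$

We can now prove the main result. Its hypothesis $H^0(K^2L^{-1})=0$ holds automatically when $d\ge4g-3$.

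**Theorem 4.2.** *Let $C$ be a smooth connected complex projective curve of genus $g$, let $L$ be a line bundle of degree $d\ge2g+1$, and let $2\le2r\le m-1$. Let $X$ be the set of $m\times m$ skew-symmetric matrices with entries in $H^0(L)$ and rank at most $2r$.*

*(a) Suppose that $g=0$, or that (1) holds together with at least one of the conditions (2) and $H^0(K^2L^{-1})=0$. Then $X$ is irreducible of dimension*
$$D=mrd-(g-1)r(2m-2r-1).$$
*It is the Euclidean closure of the set $\mathcal W$ of matrices with rank $2r$, no eigenvalues, and balanced null bundle. Moreover, a general bundle of rank $m-2r$ and determinant $L^{-r}$ is the null bundle of a matrix in $\mathcal W$.*

*(b) If $g\ge1$ and (1) fails, then $X$ is reducible.*

*Proof.* (a) Let $g\ge1$. Inequalities (1) and (2) are the strict forms of (3) and (4) for $c=m-2r-1$. Hence Theorem 2.3 applies with some $c>m-2r-1$. By Lemma 3.2(c), $\dim\mathrm{FAC}_h<D$ for all $h\ge1$. By Lemma 3.2(a), $\mathrm{FAC}_0$ is then dense in $\mathrm{FAC}$. For $g=0$ the two spaces are equal.

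In both cases, Lemma 3.2(b) shows that $\mathrm{FAC}$ is irreducible of dimension $D$. By Lemmas 3.1 and 4.1, $X$ is the closure of $\pi(\mathrm{FAC})$, so $X$ is irreducible.

The Zariski open set $\mathcal W\subset X$ is nonempty by Lemma 3.5. It is therefore dense in $X$, also in the Euclidean topology. Since $\pi$ is bijective over $\mathcal W$, we have $\dim X=D$. The last assertion follows from Lemma 3.5 and (F3).

(b) Let $X_0\subset X^\circ$ be the open set where $H^1(\mathcal O^{\oplus m}/\mathcal N(P))=0$. We show that it is nonempty. Take $f_1,f_2,f_3$ from Lemma 3.4 with $q=3$, and let $F_1$ be the cokernel of the map $L^{-1}\to\mathcal O^{\oplus3}$ that they define. This is a globally generated bundle of rank $2$ and determinant $L$, so it is symplectic. Furthermore,
$$H^1(F_1)^*=\ker\big(H^0(K)^{\oplus3}\to H^0(LK)\big)=0.$$
By (F4), there is a surjection $\mathcal O^{\oplus m}\to F_1^{\oplus r}$, which gives a point of $X_0$.

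By Lemmas 3.1 and 3.2(b), $X_0$ has dimension $D$. Thus, for any $g\ge1$ and $d\ge2g+1$,
$$X\text{ irreducible}\quad\Longrightarrow\quad\dim(X\setminus X_0)<D.\tag{11}$$

Consider $F=\mathcal O^{\oplus r}\oplus L^{\oplus r}$ with its standard symplectic form. By (F4), the surjective maps $s$ form a nonempty open subset of $H^0(F)^m$. By Lemma 3.1, two of them give the same matrix exactly when they differ by an automorphism of $(F,\omega)$. The automorphism group is $GL_r\ltimes(S^2\mathbb C^r\otimes H^0(L))$, and it acts freely on surjections. The resulting matrices therefore form a set of dimension
$$D':=mr(d+2-g)-r^2-\tbinom{r+1}2(d+1-g).$$
This set is disjoint from $X_0$, because $h^1(F)=rg>0$. A direct computation gives
$$D'-D=\tfrac r2\big[2g(m-r)-(r+1)(d+g-1)\big].\tag{12}$$
If (1) fails, then $D'\ge D$, and $X$ is reducible by (11). $\square$

For $g=0$, the null bundle of a matrix in $\mathcal W$ is balanced of degree $-rd$. So the minimal indices sum to $rd$ and differ by at most one, and part (a) gives Theorem 1.1 for both parities of $d$.

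**Example 4.3.** Let $C\subset\mathbb P^2$ be a smooth curve of degree $n\ge3$, and let $e\ge2n-5$. Consider the $m\times m$ skew-symmetric matrix polynomials $P(\lambda,\mu)$ of total degree at most $e$ whose rank along $C$ is at most $2r$. They form the preimage of $X$, for $L=\mathcal O_C(e)$, under a surjective linear map. Here $d=ne\ge2g+1$, and $K^2L^{-1}=\mathcal O_C(2n-6-e)$ has no nonzero sections. By Theorem 4.2, this set is irreducible if and only if
$$2(n-1)(n-2)(m-r)<n(r+1)(2e+n-3).$$
Table 2 shows some values.

| $(n,e)$ | $(3,1)$ | $(3,2)$ | $(3,3)$ | $(4,3)$ | $(4,4)$ |
|---|---|---|---|---|---|
| rank $\le2$ | 3 | 6 | 9 | 5 | 6 |
| rank $\le4$ | 6 | 10 | 15 | 8 | 10 |
| rank $\le6$ | 8 | 14 | 20 | 12 | 14 |

*Table 2. Largest size $m$ for which the set in Example 4.3 is irreducible.*

Next we show that (2) is sharp.

**Theorem 4.4.** *Let $g\ge2$, let $d\ge2g+2$ be even, and let $2\le2r\le m-1$. Then $X$ is irreducible for every curve of genus $g$ and every line bundle of degree $d$ if and only if both (1) and (2) hold.*

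*Proof.* By Theorem 4.2, it remains to find a reducible example when (2) fails. In that case $d<4g$. Take a hyperelliptic curve with double cover $\varphi:C\to\mathbb P^1$, and let $L=\varphi^*\mathcal O(d/2)$.

Pull back to $C$ the skew-symmetric matrix polynomials of grade $d/2$ and rank $2r$ without eigenvalues. By the case $g=0$ of Theorem 4.2, we obtain a subset of $X^\circ$ of dimension
$$\tfrac12mrd+r(2m-2r-1)=D+\tfrac r2\big[m(4g-d)-2g(2r+1)\big]\ge D.$$
For each of these matrices, $\mathcal O^{\oplus m}/\mathcal N(P)$ is the pullback of a bundle of slope $d/4<g$. It therefore has a summand $\varphi^*\mathcal O(a)$ with $a\le g-1$. Since $K=\varphi^*\mathcal O(g-1)$, this summand has nonzero $H^1$. The subset is thus disjoint from $X_0$, and $X$ is reducible by (11). $\square$

For instance, $(g,d,m,r)=(4,10,4,1)$ satisfies (1) but not (2). So (1) alone does not imply irreducibility.

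In genus zero, the smoothness of $\mathrm{FAC}$ also allows us to keep the coefficients real.

**Corollary 4.5.** *Let $d\ge1$ and $2\le2r\le m-1$. Every real $m\times m$ skew-symmetric matrix polynomial of grade $d$ and rank at most $2r$ is a limit of real ones having the generic eigenstructure of Theorem 1.1.*

*Proof.* For $C=\mathbb P^1$, the variety $\mathrm{FAC}$ and the map $\pi$ are defined over $\mathbb R$, and the proofs of Lemmas 3.1 and 4.1 work over $\mathbb R$. So we may assume that the polynomial is $\pi(y)$ for a real point $y$. By Lemma 3.2(b), $\mathrm{FAC}$ is smooth and irreducible over $\mathbb C$. Hence every neighborhood of $y$ in $\mathrm{FAC}(\mathbb R)$ is Zariski dense, and so it meets $\pi^{-1}(\mathcal W)$. $\square$

## 5. Codimension computations

Theorem 2.3 also controls the dimension of $X$ when (1) fails.

**Theorem 5.1.** *Let $d\ge2g+1$ and $2\le2r\le m-1$, and suppose that (2) holds or $H^0(K^2L^{-1})=0$. Then the codimension of $X$ in $\mathrm{POL}^{ss}_{L,m\times m}$ is*
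$$\min\left\{\frac{(m-2r-1)\big(md-(m-2r)(g-1)\big)}2,\ \ \binom{m-r}2(d+1-g)-r(m-r)\right\}.$$

*Proof.* The ambient space has dimension $\binom m2(d+1-g)$. Subtracting $D$ and $D'$ from it gives the two numbers in the statement. So we must show that $\dim X=\max\{D,D'\}$.

If $g=0$ or (1) holds, then $D'\le D$ by (12), and $\dim X=D$ by Theorem 4.2(a).

Otherwise, the proof of Theorem 4.2(b) gives $\dim X\ge D'\ge D$. Take $c=(r+1)(\delta+g-1)/(2g)$. Since (1) fails, $c\le m-2r-1$. If $H^0(K^2L^{-1})\ne0$, then $2g-\delta>0$ and (2) holds, so $c$ satisfies (4). Lemma 3.2(c), the bound $h\le rg$, and (12) now give
$$\dim X\le\dim\mathrm{FAC}\le D+(m-2r-1-c)\,rg=D'.\qquad\square$$

For $g=0$ the minimum is $(m-2r-1)(md+m-2r)/2$, the value obtained in [7, 9].

## 6. Conclusions and future work

We have extended the description of generic skew-symmetric matrix polynomials with bounded rank from the projective line to curves of arbitrary genus. For $g\ge1$ and $d\ge2g+1$, and provided that (2) holds or $H^0(K^2L^{-1})=0$, the set of matrices of rank at most $2r$ is irreducible exactly under (1). It then has a generic structure analogous to that of Theorem 1.1.

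Two ranges are not decided here. The first is $d\le2g$. The second consists of the pairs $(C,L)$ with $H^0(K^2L^{-1})\ne0$ for which (1) holds and (2) fails, apart from the hyperelliptic examples of Theorem 4.4. It would also be interesting to list all irreducible components when (1) fails.
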